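# Margins and Decision-Independent Approximate Worst Cases in Two-Stage Distributionally Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage linear programs with uncertain right-hand sides, given supports, means and bounds on mean absolute deviations (MADs). If the second-stage cost is supermodular, one distribution is known to be the worst case for all decisions. We determine how much of this survives for an arbitrary constraint matrix. The answer is governed by the *margin* $\gamma\in(0,1]$ of the sign patterns generated by its circuits. When means are central and the MAD bounds are inactive, one Gaussian copula is at least as costly as every admissible distribution contracted towards its mean by the factor $\frac2\pi\arcsin\gamma$. This holds for all decisions and cost coefficients. The factor is the best possible function of $\gamma$, and on no problem does a dependence structure chosen independently of the support widths achieve more than $\gamma$. Margin one is equivalent to supermodularity up to sign changes. For general mean–MAD sets the guarantee also involves a shape ratio, and some such dependence is unavoidable. Given vectors certifying a margin, we obtain a randomized linear program of polynomial size with a comparable guarantee. We construct these vectors for several assembly, lot-sizing and project models that are not supermodular.

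*Key words:* distributionally robust optimization; two-stage optimization; supermodularity; Gaussian copula; margin complexity

## 1. Introduction

In a two-stage distributionally robust optimization (DRO) problem, a plan is fixed, uncertain data are observed, and a corrective action follows. The plan is judged by its largest expected cost over a set of distributions. Much of the difficulty comes from the fact that the maximizing distribution changes with the plan. If one distribution served for all plans, the problem would be an ordinary stochastic program.

Two such situations are well understood. For supermodular costs, the comonotone coupling is the worst one (Tchen 1980). Long et al. (2024) combine this fact with the three-point marginals of Ben-Tal and Hochman (1972) and obtain an exact worst case on a chain of $2n+1$ points. They also characterize the constraint matrices for which the second stage is always supermodular. For monotone submodular set functions, Agrawal et al. (2010) show that the independent coupling is within $e/(e-1)$ of the worst one. They extend this to costs that admit suitable cost-sharing schemes.

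Later work has refined these structural conditions. Natarajan et al. (2023) use submodularity to treat richer ambiguity sets. Zhou et al. (2026) translate the matrix tests for supermodularity and submodularity into conditions on networks. Leclère (2026) characterizes when affine recourse is exact for all right-hand sides. All these conditions are fragile. For example, adding one product that uses every component can destroy supermodularity in an assemble-to-order (ATO) system. To our knowledge, no earlier result says how good a decision-independent distribution can be for a general linear second stage, or which one to use.

We answer this question in terms of the margin $\gamma$ of the constraint matrices. Quality is measured by the factor by which the ambiguity set must be contracted before one distribution dominates all its members. Write $\theta_\gamma=\frac2\pi\arcsin\gamma$. Let $\kappa\in(0,1]$ be the shape ratio of Section 2.1, which equals one when means are central and the MAD bounds are inactive. Our results are the following.

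1. For every linear second stage with right-hand-side uncertainty, an explicit Gaussian copula achieves the factor $\kappa\theta_\gamma$. No monotonicity or complete recourse is assumed.
2. If the marginal information has a common shape, no dependence structure chosen independently of the scales achieves more than $\sqrt2\gamma$, or more than $\gamma$ for symmetric supports. Here constraints may be elastic; under complete recourse, hard constraints suffice. For $\kappa=1$, this determines the best factor of every problem within $\pi/2$, and $\theta_\gamma$ is optimal as a function of $\gamma$.
3. Given vectors with margin $\gamma$ and a second stage with $r$ constraints, $O(r/\gamma)$ random realizations give a linear program whose objective, with high probability, lies between the DRO objective and its version with deviations magnified by $3/(\kappa\theta_\gamma)$.
4. The margin is at least $1/\sqrt2$ for generalized M systems and at least $1/3$ for the ATO systems in the experiments of Long et al. (2024). It is $\Omega(1/\sqrt{\log n})$ for series–parallel projects and can equal $1/\sqrt n$ for general projects.

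Several tools are borrowed. Margins come from learning theory. For costs of the form $|d^\top z|$, their link with random signs is in substance the margin–discrepancy relation of Linial and Shraibman (2009). The arcsine arises as in the rounding of Goemans and Williamson (1995). Our main step is the passage from these one-dimensional costs to all value functions of the linear program and to all couplings. It uses Gaussian interpolation in the tradition of Slepian (1962) and Müller (2001), with a reflection argument suggested by the diffusion of Walsh (1978).

Section 2 constructs the distribution and Section 3 gives the converse. Section 4 derives the linear program, Section 5 treats applications, and Section 6 concludes. Appendix A studies small $\kappa$, and Appendix B contains the proofs.

**Notation and convention.** We write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The symbol $\circ$ denotes the entrywise product, and $|\eta|$ is taken entrywise. The $e_i$ are orthonormal vectors. Throughout, $\xi$ is a standard normal variable, independent of everything else, with distribution function $\Phi$. For scalar functions $\varphi_i$, we put $\varphi(y)=(\varphi_i(y_i))_{i\in[n]}$.

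## 2. Approximate Worst Cases without Supermodularity

### 2.1. Model

For a first-stage decision $x$ and a realization $z\in\mathbb R^n$, the second-stage cost is

$$g(x,z)=\min_y\Big\{b^\top y+\sum_{j\in[r]}u_j\,(Vz+v^0-Wx-Uy)_j^+\Big\}.\tag{1}$$

Here $u_j\in[0,\infty]$ is the penalty for violating constraint $j$, and $u_j=\infty$ makes the constraint hard. With all constraints hard, (1) is the model of Long et al. (2024). We assume that

$$\mathcal D=\{\eta\in\mathbb R^r: U^\top\eta=b,\ 0\le\eta\le u\}$$

is nonempty. Duality then gives

$$g(x,z)=\sup_{\eta\in\mathcal D}\eta^\top(Vz+v^0-Wx)\in(-\infty,\infty].\tag{2}$$

An *instance* of $(U,V)$ is any choice of $(b,u,W,v^0)$ with $\mathcal D\neq\emptyset$.

The ambiguity set is

$$\mathcal F=\big\{\mathbb P:\ \mathbb E_{\mathbb P}z=\mu,\ \ \mathbb E_{\mathbb P}|z_i-\mu_i|\le\delta_i\ (i\in[n]),\ \ \mathbb P(\underline z\le z\le\overline z)=1\big\}.$$

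Constant coordinates can be moved into $v^0$, so we take $\underline z<\mu<\overline z$ and $\delta>0$. Define

$$m_i=\min\{\delta_i,\ \mu_i-\underline z_i,\ \overline z_i-\mu_i\},\qquad R_i=\max\{\mu_i-\underline z_i,\ \overline z_i-\mu_i\},\qquad \kappa=\min_i\frac{m_i}{R_i}.$$

We call $\kappa$ the *shape ratio*, and call $\mathcal F$ a *centred box* if $\kappa=1$. For $\theta\ge0$, let

$$J_\theta(x)=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\,g\big(x,\mu+\theta(z-\mu)\big).$$

This is nondecreasing in $\theta$. The DRO problem is $\min_{x\in\mathcal X}\{a^\top x+J_1(x)\}$.

**Definition 1.** A distribution $\mathbb P^*\in\mathcal F$ is *$\theta$-worst-case* for $(U,V)$ if, for every instance and every $x$,

$$J_\theta(x)\le\mathbb E_{\mathbb P^*}g(x,z)\le J_1(x).$$

The second inequality is automatic, and $\theta=1$ means that $\mathbb P^*$ is an exact worst case. The factor applies to the size of the uncertainty and is not in general a ratio of costs. If $g(x,\mu+\cdot)-g(x,\mu)$ is positively homogeneous, it says that $\mathbb P^*$ captures at least the fraction $\theta$ of the premium $J_1(x)-g(x,\mu)$.

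### 2.2. The margin of a second-stage problem

A *circuit* is a nonzero solution of $U^\top\eta=0$ with inclusion-minimal support. Its *kink vector* is $d=V^\top\eta$.

**Definition 2.** Unit vectors $\psi_1,\dots,\psi_n$ in a Euclidean space *have margin* $\gamma\in(0,1]$ if, for every kink vector $d$, there is a $w$ with $\|w\|_2\le1$ such that

$$\operatorname{sign}(d_i)\,\psi_i^\top w\ge\gamma\qquad\text{whenever }d_i\ne0.$$

The largest attainable value is the *margin* $\gamma(U,V)$.

The margin depends only on the finitely many sign patterns of the kink vectors, and it is attained by compactness. Orthonormal vectors show that $\gamma(U,V)\ge1/\sqrt n$. The other end of the range is the supermodular case.

**Proposition 1.** *We have $\gamma(U,V)=1$ if and only if, after the signs of some coordinates of $z$ are changed, $(U,V)$ satisfies the necessary and sufficient condition for supermodularity in Theorem 2 of Long et al. (2024).*

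The name "kink vector" is explained by the next lemma.

**Lemma 1.** *Fix $x$ and an instance with finite $u$. Then $g(x,\cdot)$ is a uniform limit of smooth functions whose derivatives of all positive orders are bounded, and whose Hessian at each point is a nonnegative combination of matrices $dd^\top$ with $d$ a kink vector.*

### 2.3. Construction of the distribution

Put $\hat\delta_i=\min\{\delta_i,\ 2(\mu_i-\underline z_i)(\overline z_i-\mu_i)/(\overline z_i-\underline z_i)\}$. Let $F_i$ be the law with masses

$$p_i^-=\frac{\hat\delta_i}{2(\mu_i-\underline z_i)}\ \text{ at }\underline z_i,\qquad p_i^+=\frac{\hat\delta_i}{2(\overline z_i-\mu_i)}\ \text{ at }\overline z_i,$$

and the remaining mass at $\mu_i$. It is the largest admissible marginal in the convex order (Ben-Tal and Hochman 1972; Long et al. 2024, Proposition 1).

> **Algorithm 1** (sampling from $\mathbb P^*$)
>
> **Input:** $\mathcal F$ and unit vectors $\psi_1,\dots,\psi_n$.
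> 1. Draw a standard Gaussian vector $\omega$ and set $G_i=\psi_i^\top\omega$.
> 2. Return $z_i=F_i^{-1}(\Phi(G_i))$ for $i\in[n]$.

Equal vectors give the chain of Long et al. (2024), and orthogonal vectors give independence. The analysis rests on a comparison that holds for arbitrary bounded marginals.

**Proposition 2.** *Let the $\psi_i$ have margin $\gamma$. Let $\varphi_1,\dots,\varphi_n$ be bounded and nondecreasing, and put $T\varphi_i(y)=\mathbb E\,\varphi_i(\gamma y+\sqrt{1-\gamma^2}\,\xi)$. For every instance and every $x$,*

$$\mathbb E\,g(x,T\varphi(H))\le\mathbb E\,g(x,\varphi(G))$$

*in each of the following cases:*

*(a) $H$ is a centred Gaussian vector with unit variances;*

*(b) $H=|\xi|S$, where $S\in\{-1,1\}^n$ is any random vector with mean zero.*

The margin ensures that $G$ varies at least as much as $\gamma H$ along every kink vector, even after coordinates are rescaled. The noise in $T$ makes up the difference in the marginal variances. Case (b) places no restriction on the dependence among the signs, and this lets us pass to all of $\mathcal F$.

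**Theorem 1.** *If the $\psi_i$ have margin $\gamma$, the distribution $\mathbb P^*$ of Algorithm 1 is $\kappa\theta_\gamma$-worst-case for $(U,V)$, where $\theta_\gamma=\frac2\pi\arcsin\gamma$.*

The dimensions of the problem enter only through $\gamma$. Appendix A improves the dependence on $\kappa$ when $\kappa$ is small. For $\gamma=1$ and $\kappa<1$, the exact result of Long et al. (2024) remains stronger.

## 3. Necessity of the Margin

Both the chain and $\mathbb P^*$ use a dependence structure that does not change when the uncertain quantities are rescaled. We now show that the margin limits every construction with this property.

Call $\mathcal F$ *standard* if $\mu=0$ and all coordinates have the same support and the same MAD bound. Let $\theta^*(U,V,\mathcal F)$ be the supremum of those $\theta\in[0,1]$ for which one distribution in $\mathcal F$ is $\theta$-worst-case for all pairs $(U,V\operatorname{diag}(\lambda))$ with $\lambda>0$.

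**Theorem 2.** *Let $\mathcal F$ be standard and $\gamma=\gamma(U,V)$. Then*

$$\kappa\theta_\gamma\le\theta^*(U,V,\mathcal F)\le\sqrt2\,\gamma.$$

*If the support is symmetric, the upper bound improves to $\gamma$. Under complete recourse, the same bounds hold when only instances with hard constraints are admitted.*

Since $\theta_\gamma\ge2\gamma/\pi$, Theorem 2 and Proposition 1 give the following.

**Corollary 1.** *For the centred box $[-1,1]^n$ and every $(U,V)$ with margin $\gamma=\gamma(U,V)$,*

$$\frac2\pi\gamma\ \le\ \frac2\pi\arcsin\gamma\ \le\ \theta^*\ \le\ \gamma.$$

*In particular, $\theta^*=1$ if and only if the supermodularity condition holds up to sign changes.*

Thus on centred boxes no other copula beats the Gaussian one by more than $\pi/2$. The remaining gap cannot be closed by a better guarantee in terms of $\gamma$.

**Proposition 3.** *Let $0<\gamma<1$ and $\theta>\theta_\gamma$. There is a pair $(U,V)$ with complete recourse and margin at least $\gamma$ for which no distribution in the centred box $[-1,1]^n$ is $\theta$-worst-case.*

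## 4. A Linear Program of Polynomial Size

Exact evaluation is NP-hard already at constant margin. The cost $\sum_{ij\in E}|z_i-z_j|$ has margin at least $1/\sqrt2$, and its worst-case expectation on the centred box $[-1,1]^n$ is twice the maximum cut of the graph $E$. Moreover, $\mathbb P^*$ may have exponentially many atoms. A small sample nevertheless gives a safe approximation.

We include the uncertain scenario of Chen et al. (2020) and Long et al. (2024). Scenario $k\in[K]$ has its own set $\mathcal F^k$, with quantities $\mu^k$, $R^k$, $\kappa^k$ and $J^k_\theta$. The scenario probabilities lie in a polytope $\mathcal Q$, and each is positive somewhere on $\mathcal Q$. In this section,

$$J_\theta(x)=\max_{q\in\mathcal Q}\sum_kq_kJ^k_\theta(x),\qquad\kappa=\min_k\kappa^k.$$

Let the $\psi_i$ have margin $\gamma$, and put $\alpha=3/\theta_\gamma\le3\pi/(2\gamma)$. Draw independent copies $s^1,\dots,s^N$ of $\operatorname{sign}(G)$, and define

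$$\hat J^k(x)=\max_{j\in[N]}\frac{g(x,\mu^k+\alpha R^k\circ s^j)+g(x,\mu^k-\alpha R^k\circ s^j)}2,\qquad \hat J(x)=\max_{q\in\mathcal Q}\sum_kq_k\hat J^k(x).$$

For polyhedral $\mathcal X$, dualizing the maximum over $\mathcal Q$ turns the minimization of $a^\top x+\hat J(x)$ into a linear program with $2KN$ copies of the second stage.

**Theorem 3.** *Fix an instance and $\epsilon\in(0,1)$, and let $N\ge\alpha\ln(2K9^r/\epsilon)$. With probability at least $1-\epsilon$,*

$$J_1(x)\le\hat J(x)\le J_{\alpha/\kappa}(x)\qquad\text{for all }x.$$

*On this event, for any set $\mathcal X$, every minimizer $\hat x$ of $a^\top x+\hat J(x)$ over $\mathcal X$ satisfies*

$$a^\top\hat x+J_1(\hat x)\le\inf_{x\in\mathcal X}\{a^\top x+J_{\alpha/\kappa}(x)\}.$$

There is no additive error, $N$ does not depend on the size of the costs, and $\mathcal X$ may include integrality constraints. The sampled points lie outside the original support, so the bound is informative only when the magnified problem is feasible.

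## 5. Applications

The margin is the value of a semidefinite program, but that program can have exponentially many constraints. For structured problems, suitable vectors can be written down directly.

**Proposition 4.** *(a) If every kink vector has at most $k$ nonzero entries, orthonormal vectors have margin $1/\sqrt k$.*

*(b) Let $\mathcal L$ be a family of subsets of $[n]$ in which each index occurs at most $L\ge1$ times. Suppose that for each kink vector, or its negative, some union of at most $k\ge1$ members of $\mathcal L$ contains all negative positions and no positive position. Then $\gamma(U,V)\ge1/(1+2\sqrt{kL})$.*

Taking singletons in (b) covers every problem whose kink vectors have at most $k$ entries of the minority sign. The resulting Gaussian copula has all correlations equal to $1/(1+2\sqrt k)$.

### 5.1. Assemble-to-order systems

Here the constraints are $Ay\le x$ and $0\le y\le z$. Cost terms linear in $(x,z)$ do not affect our comparisons. Let $D$ be a positive diagonal matrix, and let $c>0$, $\rho\ge0$ and $\sigma\ge0$.

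**Proposition 5.** *For the generalized M system $A=[D\ \ c]$, orthonormal vectors have margin $1/\sqrt2$. For $A=\begin{bmatrix}D&c\\ \rho^\top&\sigma\end{bmatrix}$, the margin is at least $1/3$.*

Long et al. (2024) show that the M system fails their condition. By Theorem 1, independence is $\frac12$-worst-case for it on every centred box, whatever the number of products. The second family contains all the systems in their experiments.

### 5.2. Lot-sizing with uncertain link capacities

Consider the constraints $\sum_jy_{ji}-\sum_jy_{ij}\ge z_i-x_i$ and $0\le y_{ij}\le c_{ij}$. We let the demands and some of the capacities be uncertain.

**Proposition 6.** *If a set of $k$ nodes meets every link with uncertain capacity, the margin is at least $1/\sqrt{k+1}$.*

The case $k=0$ is the supermodular model of Long et al. (2024).

### 5.3. Project scheduling with crashing

Activities are the arcs $e=(i,j)$ of an acyclic network. Once the durations are known, event times $t$ and reductions $y$ are chosen subject to $t_j-t_i+y_e\ge z_e-x_e$ and $0\le y_e\le\overline y_e$.

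**Proposition 7.** *A two-terminal series–parallel project with $n\ge2$ activities has margin at least $1/(1+2\sqrt{\log_2n})$. There are projects with $n$ uncertain activities and margin exactly $1/\sqrt n$.*

## 6. Conclusion

Up to sign changes, supermodularity is the endpoint $\gamma=1$ of a scale on which every linear second stage with right-hand-side uncertainty has a place. On centred boxes, that place determines within $\pi/2$ how well a fixed dependence structure can stand in for the ambiguity set.

Two questions remain open. We do not know the exact dependence on $\kappa$, which Appendix A bounds from both sides. We also have no efficient method to approximate the margin of an arbitrary pair $(U,V)$.

# Appendices

## A. Extension to Small Shape Ratios

When extreme realizations are rare, the loss in Theorem 1 can be reduced to a power of $\kappa$. The exponent can be made arbitrarily small as the problem approaches supermodularity.

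**Theorem 4.** *For every $\gamma\in(0,1]$ and $\epsilon>0$ there is a constant $C>0$, depending only on $\gamma$ and $\epsilon$, with the following property. If the $\psi_i$ have margin $\gamma$, then for every $\mathcal F$ the distribution $\mathbb P^*$ is $\theta$-worst-case with*

$$\theta=C\,\kappa^{\frac{1-\gamma}{1+\gamma}+\epsilon}.$$

Some loss is unavoidable, whichever distribution is used.

**Proposition 8.** *Let $\mathcal F$ have support $[-1,1]^n$, mean zero and $\delta_i=2/n$, where $n\ge3$. There is a pair $(U,V)$ with complete recourse and margin at least $1/3$ for which every $\theta$-worst-case distribution has $\theta=O(\log\log n/\log n)$.*

## B. Proofs

### B.1. Proof of Proposition 1

The condition of Long et al. concerns row sets $\mathcal I$ with $|\mathcal I|=\operatorname{rank}U+1$ and $\operatorname{rank}U_{\mathcal I}=\operatorname{rank}U$. It requires that if $\beta\ge0$ and $V_{\mathcal I}\beta$ lies in the column space of $U_{\mathcal I}$, then so does each $\beta_i(V_{\mathcal I})_i$. It is vacuous when $\operatorname{rank}U=r$.

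The left null space of such a $U_{\mathcal I}$ is spanned by a circuit. Every circuit arises in this way: remove one row from its support, extend the rest to a row basis, and restore that row. So the condition says that $\beta\ge0$ and $d^\top\beta=0$ force $\beta_id_i=0$ for all $i$. Equivalently, no kink vector has entries of both signs.

If this holds after sign changes $s\in\{-1,1\}^n$, the scalars $\psi_i=s_i$ have margin one. Conversely, margin one forces $\psi_i=\operatorname{sign}(d_i)w$ on the support of $d$. Choose $\omega$ orthogonal to none of the $\psi_i$, and put $s_i=\operatorname{sign}(\psi_i^\top\omega)$. All nonzero products $s_id_i$ then have the sign of $w^\top\omega$. ∎

### B.2. Proof of Lemma 1

The set $\mathcal D$ is a polytope. Take a point in the relative interior of an edge, and let $E$ be the set of coordinates lying strictly between their bounds. The directions in which one can move both ways are the solutions of $U^\top\eta=0$ supported on $E$. They form a line, so the edge is parallel to a circuit.

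Let $h(c)=\max_{\eta\in\mathcal D}\eta^\top c$. Its gradient equals $\eta'$ inside the normal cone of a vertex $\eta'$. Two such cones share a facet exactly when their vertices $\eta',\eta''$ are adjacent, and that facet is orthogonal to $\eta''-\eta'$. By the divergence theorem, the distributional Hessian of $h$ is

$$\sum_{\text{edges }[\eta',\eta'']}\frac{(\eta''-\eta')(\eta''-\eta')^\top}{\|\eta''-\eta'\|_2}\,\sigma_{\eta'\eta''},$$

where $\sigma_{\eta'\eta''}$ is surface measure on the shared facet.

Convolve $h$ with a Gaussian kernel and substitute $c=Vz+v^0-Wx$. The resulting Hessian has the required form. Since $h$ is Lipschitz, the derivatives are bounded, and the convergence is uniform as the kernel shrinks. ∎

### B.3. Proof of Proposition 2

**Step 1: reductions.** Replace $u_j$ by $\min\{u_j,M\}$. For large $M$ this is an instance, and by (2) its cost increases to $g$ as $M\to\infty$. All arguments of $g$ in the claim are bounded. By monotone convergence and Lemma 1, it suffices to treat a smooth function $f$ as in that lemma.

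We may also replace $\varphi_i$ by $\mathbb E\varphi_i(\cdot+\epsilon\xi)$ and let $\epsilon\to0$, because all $G_i$ and $H_i$ are standard normal. So assume that the $\varphi_i$ are smooth with bounded derivatives.

**Step 2: use of the margin.** Let $\Sigma_{ij}=\psi_i^\top\psi_j$. Let $C$ be any correlation matrix, $D$ any nonnegative diagonal matrix, and $d$ a kink vector. Testing against $w$, and then using $|C_{ij}|\le1$, gives

$$d^\top D\Sigma Dd=\Big\|\sum_iD_{ii}d_i\psi_i\Big\|_2^2\ge\gamma^2\Big(\sum_iD_{ii}|d_i|\Big)^2\ge\gamma^2d^\top DCDd.$$

Consequently, at every point,

$$\langle\Sigma-\gamma^2C,\ D\,\nabla^2f\,D\rangle\ge0.\tag{3}$$

**Step 3: interpolation.** For $t\in[0,1]$, define

$$A_{t,i}(y_i)=\mathbb E\varphi_i\big(y_i+\sqrt{(1-\gamma^2)t}\,\xi\big),\qquad f_t(y)=f(A_t(y)),\qquad L(t,y)=\mathbb Ef_t\big(y+\sqrt{1-t}\,G\big).$$

Then $L(0,0)=\mathbb Ef(\varphi(G))$ and $L(1,\gamma y)=f(T\varphi(y))$.

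Put $D=\operatorname{diag}(A_{t,i}')\ge0$ and $B=\operatorname{diag}(\partial_if\cdot A_{t,i}'')$, with the derivatives of $f$ evaluated at $A_t(y)$. The chain rule and the heat equation give

$$\nabla^2f_t=D\,\nabla^2f\,D+B,\qquad\partial_tf_t=\tfrac12(1-\gamma^2)\operatorname{tr}B.$$

Gaussian integration by parts gives $\partial_tL=\mathbb E[\partial_tf_t-\frac12\langle\Sigma,\nabla^2f_t\rangle]$. Both $\Sigma$ and $C$ have unit diagonal, so the terms in $B$ cancel in the following sum. By (3),

$$\partial_tL+\frac{\gamma^2}2\langle C,\nabla^2L\rangle=-\frac12\mathbb E\langle\Sigma-\gamma^2C,\ D\,\nabla^2f\,D\rangle\le0.\tag{4}$$

**Step 4: the two cases.** In case (a), let $C$ be the covariance of $H$. The derivative of $t\mapsto\mathbb EL(t,\gamma\sqrt t\,H)$ is the expectation of the left side of (4). Comparing $t=0$ and $t=1$ proves the claim.

In case (b), let $\ell(t,\tau)=\mathbb EL(t,\tau S)$. Apply (4) with $C=SS^\top$ for each value of $S$ and average. This gives

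$$\partial_t\ell+\tfrac12\gamma^2\partial_\tau^2\ell\le0.$$

Moreover, $\partial_\tau\ell(t,0)=\nabla L(t,0)^\top\mathbb ES=0$. Hence $\ell(t,|\tau|)$ is twice continuously differentiable in $\tau$ and satisfies the same inequality. As in case (a), $t\mapsto\mathbb E\ell(t,\gamma\sqrt t\,|\xi|)$ is nonincreasing. Its values at $0$ and $1$ are the two sides of the claim. ∎

### B.4. Proof of Theorem 1

Let $\varphi_i=F_i^{-1}\circ\Phi$. The marginals of $\mathbb P^*$ are the $F_i$, so $\mathbb P^*\in\mathcal F$.

The quantity $\mathbb E[\varphi_i(\xi)\operatorname{sign}\xi]$ is the mean distance of $F_i$ from its median. It equals $\hat\delta_i$ if $p_i^\pm\le\frac12$. It equals $\mu_i-\underline z_i$ if $p_i^->\frac12$, and $\overline z_i-\mu_i$ if $p_i^+>\frac12$. In each case it is $m_i$.

Put $c_i=\mathbb E[T\varphi_i(\xi)\operatorname{sign}\xi]$ and $\chi=T\operatorname{sign}$. The function $\chi$ is odd and nondecreasing. The operator $T$ is self-adjoint for the Gaussian measure, so

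$$c_i=\mathbb E[\varphi_i(\xi)\chi(\xi)]=\mathbb E\Big[\frac{\varphi_i(|\xi|)-\varphi_i(-|\xi|)}2\,\chi(|\xi|)\Big]\ge m_i\,\mathbb E\chi(|\xi|)=m_i\theta_\gamma.$$

The inequality holds because both factors are nondecreasing in $|\xi|$. The last equality holds because the signs of two standard normals with correlation $\gamma$ have correlation $\theta_\gamma$.

Now let $z$ have any law in $\mathcal F$, and put $z'=\mu+\kappa\theta_\gamma(z-\mu)$. Then $|z_i'-\mu_i|\le c_i$. We can therefore draw signs $S$ with $\mathbb E[S_i\mid z]=(z_i'-\mu_i)/c_i$, and these have mean zero. Also, $\mathbb E[T\varphi(|\xi|S)\mid S]=\mu+c\circ S$. Two applications of Jensen's inequality and Proposition 2(b) give

$$\mathbb Eg(x,z')\le\mathbb Eg(x,\mu+c\circ S)\le\mathbb Eg(x,T\varphi(|\xi|S))\le\mathbb Eg(x,\varphi(G)).\qquad∎$$

### B.5. Proof of Theorem 2

Positive rescaling preserves sign patterns, so Theorem 1 gives the lower bound.

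For the upper bounds, let the law of $Z$ be $\theta$-worst-case for all rescalings, with $\theta>0$. Fix a circuit $\eta$ with kink vector $d\ne0$. Choose $u=2|\eta|$, $b=U^\top|\eta|$ and $W=0$. By minimality of the support, $\mathcal D=\{|\eta|+t\eta:|t|\le1\}$. The rescaled cost is then an affine function of $z$ plus $|d^\top(\lambda\circ z)-\tau|$, where $\tau=-\eta^\top v^0$ is arbitrary. Thus, for every $Z'$ with law in $\mathcal F$,

$$\mathbb E|d^\top(\lambda\circ Z)-\tau|\ge\mathbb E|\theta d^\top(\lambda\circ Z')-\tau|\qquad(\tau\in\mathbb R).$$

Since $\int_{-M}^M|X-\tau|\,d\tau=M^2+X^2$ for $|X|\le M$, integration yields

$$\|d^\top(\lambda\circ Z)\|_{L^2}\ge\theta\,\|d^\top(\lambda\circ Z')\|_{L^2}.\tag{5}$$

Let $\zeta$ have the common three-point law. Its variance $\sigma^2$ is the largest admissible one, so the vectors $Z_i/\sigma$ have norm at most one in $L^2$.

If the support is symmetric, take $Z_i'=\zeta$ when $d_i\ge0$ and $Z_i'=-\zeta$ otherwise. The right side of (5) becomes $\theta\sigma\sum_i\lambda_i|d_i|$. As $\lambda>0$ is arbitrary, the convex hull of

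$$\{\operatorname{sign}(d_i)Z_i/\sigma:\ d_i\ne0\}$$

has distance at least $\theta$ from the origin. The unit vector $w$ towards its nearest point has inner product at least $\theta$ with each of these vectors. Add new orthogonal components to make the $Z_i/\sigma$ unit vectors. They have margin $\theta$, so $\theta\le\gamma$.

For a general support, use an independent copy of $\zeta$ in place of $-\zeta$. The right side of (5) is then at least $\theta\sigma\sum_i\lambda_i|d_i|/\sqrt2$, and the same argument gives $\theta\le\sqrt2\gamma$.

Finally, under complete recourse every circuit has entries of both signs, by Farkas' lemma. Take $u=\infty$ with the same $b$. The segment above is now the face of $\mathcal D$ on which all coordinates outside the support of $\eta$ vanish. Every other vertex, and every extreme ray, has a positive coordinate outside that support. Make $v^0$ sufficiently negative on those coordinates. Then (2) is attained on the segment for all $z$ in the bounded support, and the proof is unchanged. ∎

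### B.6. Proof of Proposition 3

We use the following case of Borell's (1985) inequality. Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$. If $f_1,f_2$ take values in $[-1,1]$ and have Gaussian mean zero, then $\mathbb Ef_1(X)f_2(X')\le\theta_\rho$.

Choose $\rho\in(\gamma,1)$ and $\epsilon>0$ with $\theta(1-\epsilon)>\theta_\rho+\epsilon$. In sufficiently high dimension, the cosine between $X$ and $X'$ exceeds $(\rho+\gamma)/2$ with probability at least $1-\epsilon$.

Up to a null set, partition the unit sphere into cells $\pm C_1,\dots,\pm C_n$ of diameter at most $(\rho-\gamma)/4$, and pick $\psi_i\in C_i$. Define signs $\sigma,\sigma'$ and indices $I,I'$ by $X/\|X\|_2\in\sigma C_I$ and $X'/\|X'\|_2\in\sigma'C_{I'}$. The event $\mathcal E=\{\sigma\sigma'\psi_I^\top\psi_{I'}\ge\gamma\}$ has probability at least $1-\epsilon$. Put

$$d^j_i=\mathbb E\big[\sigma\sigma'\,\mathbf 1\{\mathcal E,\ I=j,\ I'=i\}\big].$$

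On the event in this expectation, $\sigma\sigma'=\operatorname{sign}(\psi_j^\top\psi_i)$. Hence $\sum_j\|d^j\|_1=\mathbb P(\mathcal E)$, and $\operatorname{sign}(d^j_i)\psi_i^\top\psi_j\ge\gamma$ whenever $d_i^j\ne0$.

The system $y_j\ge\pm(d^j)^\top z$, $j\in[n]$, has complete recourse. Its kink vectors are multiples of the $d^j$, so its margin is at least $\gamma$. Each function $|(d^j)^\top z|$ is the cost of an instance. A $\theta$-worst-case distribution would therefore satisfy

$$\mathbb E\sum_j|(d^j)^\top z|\ge\theta\sum_j\|d^j\|_1\ge\theta(1-\epsilon).$$

On the other hand, fix $z\in[-1,1]^n$ and let $s_j=\operatorname{sign}((d^j)^\top z)$. The variables $\sigma s_I$ and $\sigma'z_{I'}$ are odd functions of $X$ and $X'$. Borell's inequality gives

$$\sum_j|(d^j)^\top z|=\mathbb E[\sigma s_I\,\sigma'z_{I'}\,\mathbf 1_{\mathcal E}]\le\theta_\rho+\epsilon,$$

a contradiction. ∎

### B.7. Proof of Theorem 3

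The uniform law on the two points $\mu^k\pm\kappa R^k\circ s^j$ belongs to $\mathcal F^k$. This proves the upper bound for every sample.

**Step 1: a good event.** For a vector $\Delta$ with $U^\top\Delta=0$, define the seminorm

$$\|s\|_{\Delta,k}=\max\{\eta^\top V(R^k\circ s):\ U^\top\eta=0,\ |\eta|\le|\Delta|\}.$$

Let $\Lambda_{\Delta,k}$ be its maximum on $[-1,1]^n$. Up to a linear term, this seminorm is the cost of the instance $u=2|\Delta|$, $b=U^\top|\Delta|$, $W=0$, $v^0=0$ of $(U,V\operatorname{diag}(R^k))$. Apply Theorem 1 to the centred box, comparing with the uniform law on a maximizer and its negative. This gives

$$\mathbb E\|\operatorname{sign}G\|_{\Delta,k}\ge\theta_\gamma\Lambda_{\Delta,k}=3\Lambda_{\Delta,k}/\alpha.$$

The random variable is at most $\Lambda_{\Delta,k}$. It is therefore at least $2\Lambda_{\Delta,k}/\alpha$ with probability at least $1/\alpha$.

Let $\mathcal N$ consist of all differences of two vertices of $\mathcal D$, together with one generator of each extreme ray. There are at most $3^r$ vertices and $2^r$ extreme rays, so $|\mathcal N|\le2\cdot9^r$. By a union bound, with probability at least $1-2K9^re^{-N/\alpha}\ge1-\epsilon$,

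$$\max_j\|s^j\|_{\Delta,k}\ge2\Lambda_{\Delta,k}/\alpha\tag{6}$$

for all $k$ and all $\Delta\in\mathcal N$. By homogeneity, (6) then holds for all nonnegative multiples of these $\Delta$.

**Step 2: the lower bound.** Assume (6), fix $x$ and $k$, and put $c=V\mu^k+v^0-Wx$ and $g_0=g(x,\mu^k)$. If $g_0=\infty$, convexity gives $\hat J^k(x)=\infty$. Otherwise, let $\eta^0$ be a vertex of $\mathcal D$ with $(\eta^0)^\top c=g_0$.

Let $\Delta$ be a nonnegative multiple of a member of $\mathcal N$ such that $\eta^0+\Delta\in\mathcal D$. Optimality of $\eta^0$ gives $\Delta^\top c\le0$.

If $U^\top\eta=0$ and $|\eta|\le|\Delta|$, both vectors $\eta^0+(\Delta\pm\eta)/2$ lie coordinatewise between $\eta^0$ and $\eta^0+\Delta$. They therefore belong to $\mathcal D$. Use them in (2) at the points $\mu^k\pm\alpha R^k\circ s^j$, and maximize over $\eta$ and $j$. By (6),

$$\hat J^k(x)\ge g_0+\tfrac12\Delta^\top c+\tfrac\alpha2\max_j\|s^j\|_{\Delta,k}\ge g_0+\Delta^\top c+\Lambda_{\Delta,k}.$$

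For every $z$ in the support of scenario $k$, we have $\Lambda_{\Delta,k}\ge\Delta^\top V(z-\mu^k)$. The supremum in (2) is either attained at a vertex or infinite along an extreme ray. Taking the supremum over $\Delta$ thus gives

$$\hat J^k(x)\ge g(x,z)-(\eta^0)^\top V(z-\mu^k).$$

The last term has mean zero under every law in $\mathcal F^k$. Hence $\hat J^k(x)\ge J_1^k(x)$. Maximizing over $\mathcal Q$ proves the first assertion, and the second follows from it. ∎

### B.8. Proof of Proposition 4

For (a), take $w=k^{-1/2}\sum_{i:d_i\neq0}\operatorname{sign}(d_i)e_i$.

For (b), put $\gamma=1/(1+2\sqrt{kL})$ and let $\mathcal L_d$ be the subfamily chosen for $d$. Define

$$\psi_i=\sqrt\gamma\,e_0+\sqrt{\frac{1-\gamma}L}\sum_{A\in\mathcal L:\,i\in A}e_A,\qquad w=\sqrt\gamma\,e_0-2\gamma\sqrt{\frac L{1-\gamma}}\sum_{A\in\mathcal L_d}e_A.$$

Both have norm at most one, since $4\gamma^2kL=(1-\gamma)^2$. If $i$ lies in $N_i$ members of $\mathcal L_d$, then $\psi_i^\top w=\gamma(1-2N_i)$. This equals $\gamma$ at positive positions and is at most $-\gamma$ at negative ones. Finally, extend the $\psi_i$ to unit vectors by new orthogonal components. ∎

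### B.9. Proof of Proposition 5

Give the constraints $Ay\le x$, $y\le z$ and $y\ge0$ the multipliers $\pi$, $\lambda$ and $\nu$. A circuit satisfies $\nu=A^\top\pi+\lambda$, and its kink vector is $d=-\lambda$.

If $\lambda_j\nu_j\ne0$ for some $j$, minimality makes the circuit a multiple of $(0,e_j,e_j)$. Otherwise $d_j\in\{0,(A^\top\pi)_j\}$ for all $j$, and $(\pi,A^\top\pi)$ has minimal support among nonzero vectors of this form.

Consider the M system. If $\pi_i\pi_j\ne0$ for some $i\ne j$, minimality forces $\pi$ to be a multiple of $c_je_i-c_ie_j$. Otherwise $\pi$ has one nonzero entry. In both cases $A^\top\pi$ has two nonzero entries, and Proposition 4(a) applies.

In the second family, the case $\pi_n=0$ is the one just treated, so normalize $\pi_n=1$. Call $i<n$ *free* if both $\pi_i$ and $(A^\top\pi)_i$ are nonzero. Two free indices would contradict minimality, by comparison with $c_je_i-c_ie_j$. So would a free index $i$ together with $(A^\top\pi)_n\ne0$, by comparison with $e_i$. For any $i<n$ that is not free, $(A^\top\pi)_i\in\{0,\rho_i\}$. Hence $d$ has at most one negative entry. Apply Proposition 4(b) with $k=L=1$. ∎

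### B.10. Proof of Proposition 6

Let $\pi$, $\lambda$ and $\nu$ be the multipliers of the balance, capacity and sign constraints. A circuit satisfies $\lambda_{ij}-\nu_{ij}=\pi_j-\pi_i$. If $\lambda_{ij}\nu_{ij}\ne0$, it is supported on these two rows. Its kink vector then has at most one nonzero entry and does not restrict the margin.

For any other circuit, the indicator of a nonzero level set of $\pi$ extends to a solution whose support lies within that of the circuit. We may therefore take $\pi=\mathbf 1_S$ for a node set $S$. The demand entries of $d$ are then nonnegative, and the entry for $c_{ij}$ is $0$ or $\pi_i-\pi_j$.

Assign each uncertain link to one of its endpoints $h$ among the $k$ given nodes. Give the link the vector $e_h$ if it leaves $h$, and $-e_h$ if it enters $h$. Give every demand the vector $e_0$. With both sums running over the $k$ given nodes,

$$w=\frac1{\sqrt{k+1}}\Big(e_0+\sum_{h\in S}e_h-\sum_{h\notin S}e_h\Big)$$

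certifies the margin. ∎

### B.11. Proof of Proposition 7

In a circuit, the multipliers of the precedence constraints form a circulation. By minimality, a nonzero kink vector is a multiple of the signed incidence vector of an undirected cycle, restricted to the uncertain activities. Every cycle arises in this way.

In a series–parallel network, fix a binary decomposition and take the smallest subnetwork containing a given cycle. It is a parallel composition, and the cycle consists of a path between the terminals in each part. By induction on the decomposition, every simple path between the terminals is directed. So the cycle has one sign on each part.

Let $\mathcal L$ contain the arc set of the smaller part of each parallel composition. An arc lies in at most $\log_2n$ of these sets, because the size at least doubles from one to the next. Proposition 4(b) applies with $k=1$.

For the second claim, take a transitive tournament on $2n$ events in which the uncertain activities form a perfect matching. The other arcs complete any orientation of the matching to a cycle, so every sign pattern $s\in\{-1,1\}^n$ occurs. Hence $\gamma n\le\|\sum_is_i\psi_i\|_2$ for all $s$. Squaring and averaging over $s$ gives $\gamma^2n^2\le n$. ∎

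### B.12. Proof of Theorem 4

Let $z$ have a law in $\mathcal F$. By Strassen's (1965) theorem, each marginal is carried to $F_i$ by a mean-preserving kernel. Applying these kernels independently can only increase convex expectations. We may therefore assume that the marginals of $z$ are the $F_i$. Let $\varphi_i=F_i^{-1}\circ\Phi$.

**Step 1: grouping by probability.** We have

$$z_i-\mu_i=(\overline z_i-\mu_i)(\mathbf 1\{z_i=\overline z_i\}-p_i^+)-(\mu_i-\underline z_i)(\mathbf 1\{z_i=\underline z_i\}-p_i^-).$$

After complementing its event if necessary, each term has the form $\sigma c(\mathbf 1_E-p)$, with $\sigma=\pm1$, $c>0$ and $p=\mathbb P(E)\in[\kappa/2,1/2]$.

Group the terms by whether they come first or second, and by the power of two $M\ge2$ with $1/(2M)<p\le1/M$. There are $\Gamma\le2\log_2(2/\kappa)$ groups. By convexity, it suffices to prove for each group that

$$\mathbb Eg(x,\mu+\theta\Gamma X)\le\mathbb Eg(x,\varphi(G)).\tag{7}$$

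Here $X_i=\sigma_ic_i(\mathbf 1\{i\in S\}-p_i)$ for the coordinates in the group, and $X_i=0$ for the others. The random set $S$ records which of the events occur.

**Step 2: a mixture of Gaussian vectors.** Take independent copies $S^1,\dots,S^M$ of $S$ and independent standard normals $\xi_1,\dots,\xi_M$. For each $i$ in the group, choose $j(i)$ uniformly from $\{j:i\in S^j\}$, or from $[M]$ if that set is empty. Put $H_i=\sigma_i\xi_{j(i)}$. Let the other coordinates of $H$ be independent standard normals.

Let $j^*$ maximize $\xi_j$. The set $S^{j^*}$ has the law of $S$. Put $B_i=\mathbb E\,T\varphi_i(\sigma_i\xi_{j^*})-\mu_i$. The corresponding mean at a uniformly chosen index other than $j^*$ is $-B_i/(M-1)$. Given $i\in S^{j^*}$, the probability that $j(i)=j^*$ is $M^{-1}\sum_{l=0}^{M-1}(1-p_i)^l$.

The conditional expectation of $T\varphi_i(H_i)$ given $S^{j^*}$ depends only on whether $i\in S^{j^*}$, and it averages to $\mu_i$. These facts give

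$$\mathbb E[T\varphi_i(H_i)\mid S^{j^*}]=\mu_i+\lambda_iB_i\big(\mathbf 1\{i\in S^{j^*}\}-p_i\big),\qquad\lambda_i=\frac1{M-1}\sum_{l=0}^{M-2}(1-p_i)^l\ge\frac1e.$$

Put $t_p=\Phi^{-1}(1-p)$. Almost everywhere, $\sigma_i(\varphi_i(\sigma_iy)-\mu_i)$ is the sum of $c_i(\mathbf 1\{y>t_{p_i}\}-p_i)$ and a nondecreasing function with Gaussian mean zero. Since $\xi_{j^*}$ is stochastically larger than a standard normal,

$$\sigma_iB_i\ge c_i\beta(p_i),\qquad\text{where }\beta(p)=\mathbb P\big(\gamma\xi_{j^*}+\sqrt{1-\gamma^2}\,\xi>t_p\big)-p.$$

Suppose that $\theta\le\beta(p_i)/(e\Gamma)$ for all $i$. Independently for each $i$, replace $H_i$ by a fresh standard normal with a suitable probability. This reduces the coefficient $\lambda_iB_i$ to exactly $\theta\Gamma\sigma_ic_i$. Conditional on the sets and all these choices, $H$ is a centred Gaussian vector with unit variances. Proposition 2(a) and Jensen's inequality now give (7).

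**Step 3: the size of $\beta$.** Let $\nu=(1-\gamma)/(1+\gamma)<1$. We have $\mathbb P(\xi_{j^*}>t_p)=1-(1-p)^M\ge1-e^{-1/2}$. Therefore

$$\beta(p)\ge(1-e^{-1/2})\,\mathbb P(\xi\ge\sqrt\nu\,t_p)-p=p^{\nu+o(1)}\qquad(p\to0).$$

For $p$ bounded away from zero, $\beta(p)$ is bounded below by the same expression with $M=2$, which is positive and continuous. Hence $\beta(p)\ge C'p^{\nu+\epsilon/2}$ on $(0,1/2]$, with $C'>0$ depending only on $\gamma$ and $\epsilon$. The theorem follows from $p\ge\kappa/2$ and $\Gamma\le2\log_2(2/\kappa)$. ∎

### B.13. Proof of Proposition 8

For each $k\in[n]$, take a block with its own variables and the constraints

$$t\ge0,\qquad t\ge ky_0+\sum_iy_i-\tau,\qquad y_i+y_0\ge z_i,\qquad y_i\ge0\quad(i\in[n]).$$

The system has complete recourse. Minimizing $t$ in block $k$ gives the cost $(\operatorname{top}_k(z)-\tau)^+$, where $\operatorname{top}_k(z)$ is the sum of the $k$ largest entries of $z$.

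Each circuit lies in one block. Let $\omega$, $d_i$ and $\nu_i$ be its multipliers on the second, third and fourth kinds of constraint, so that $d_i+\nu_i=\omega$. If $d_i\nu_i\ne0$ for two indices $i$ and $j$, minimality makes $d$ a multiple of $e_i-e_j$. Otherwise all but at most one of the $d_i$ lie in $\{0,\omega\}$. Proposition 4(b) gives margin at least $1/3$.

For $k\ge2$, the following law belongs to $\mathcal F$. With probability $1/k$, let $z$ be the indicator of a uniformly random $k$-subset. With probability $1/n$, let $z=-\mathbf 1$. Otherwise let $z=0$. With $\tau=\theta k/2$, this law shows that $J_\theta\ge\theta/2$.

Now let $z$ have a $\theta$-worst-case law with $0<\theta\le1$, and put $Y=\sum_iz_i^+$. Then $\mathbb EY\le1$ and $\operatorname{top}_k(z)\le\min\{Y,k\}$. Hence

$$\mathbb E\big(\min\{Y,k\}-\theta k/2\big)^+\ge\theta/2.$$

Let $L=\lceil2/\theta\rceil$ and sum over the powers $k=L,L^2,\dots$ that do not exceed $n$. The intervals $(\theta k/2,k]$ are disjoint, so the integrands sum to at most $Y$. Therefore $\theta\lfloor\log_Ln\rfloor\le2$, which gives $\theta=O(\log\log n/\log n)$. ∎
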